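# The oracle complexity of robust weak sharp efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many worst-case scenario evaluations are needed to come within distance $\varepsilon$ of a robust weak sharp efficient solution set in $\mathbb R^n$. We assume that the scenario functions are uniformly Lipschitz and weakly convex, that the constraints satisfy an error bound, and that the computation starts near the solution. For fixed $n$ and a known condition number $\kappa>1$, the answer has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. Superlinear convergence is therefore attainable on the whole class, without smoothness, uniqueness of the solution or knowledge of the optimal value. For isolated solutions and randomized methods, the leading constant is exactly $n+1$. Under uniform semismoothness of order $\gamma$ at the solutions, the complexity has order $n\gamma^{-1}\log\log(1/\varepsilon)$. The results include the minimization of one convex function with weak sharp minima by a first-order oracle.

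**Mathematics Subject Classification** 90C17 · 90C25 · 90C29 · 90C60

## 1 Introduction

In robust optimization, a decision is judged by its worst outcome over a set of scenarios [2]. This set is usually too large to list, so algorithms reach it through an oracle that finds a worst scenario for a given decision. The classical example is the cutting-set method [3, 15], which alternates between this oracle and a master problem built from the scenarios found so far. For affine scenario functions it is Kelley's method [11].

Mehrotra and Papp [13] analyzed the rate of a central variant of this method. Seidel and Küfer [20] obtained a quadratically convergent variant for smooth problems with nondegenerate worst scenarios. For general convex Lipschitz functions, Nemirovski and Yudin [16] proved that the optimal number of oracle calls has order $n\log(1/\varepsilon)$ for small $\varepsilon$.

Weak sharp minima [5] are the standard hypothesis for faster convergence. They make the exact proximal point method terminate [9], and they give linear convergence of subgradient methods for convex functions [10, 17] and weakly convex functions [8]. The closest superlinear result that we know is due to Charisopoulos and Davis [6]. Their method needs $O(n\log\log(1/\varepsilon))$ calls and does not require weak convexity. However, it uses the optimal value and a semismoothness estimate that is uniform along the solution set. In one variable, bounds of the shape $\log/\log\log$ occur in Radzik's analysis of Newton's method [18].

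Kerdkaew, Wangkeeree and Wangkeeree [12] introduced robust weak sharp efficient solutions of uncertain multiobjective problems and studied their optimality conditions. They motivated the notion by its role in convergence analysis. We ask what the best rate is that this notion allows.

Section 2 reduces the question to a scalar problem, assuming uniformly Lipschitz and weakly convex data, a constraint error bound and a sufficiently close starting point. Put $\Lambda=\log(1/\varepsilon)$. For fixed $n$ and $\kappa>1$, and as $\varepsilon\to0$, we prove the following bounds on the optimal number of oracle calls. Here $C$ is an absolute constant.

1. For weak sharp solutions, it lies between $(n+1-o(1))\Lambda/\log\Lambda$ and $(Cn^2+o(1))\Lambda/\log\Lambda$.
2. For isolated solutions, with randomization allowed, it equals $(n+1+o(1))\Lambda/\log\Lambda$.
3. Under semismoothness of order $\gamma\in(0,1]$ at the solutions, with a fixed constant, it lies between $\frac{n+1-o(1)}{\log(1+\gamma)}\log\Lambda$ and $(Cn/\gamma+o(1))\log\Lambda$.

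The lower bounds hold for randomized methods on convex piecewise affine instances. One deterministic method attains the upper bounds in 1 and 3, and it knows neither the optimal value nor $\gamma$. To our knowledge, 1 and 2 are new for convex minimization as well.

The upper bounds rest on the fact that a convex function is almost a cone around a given point at all but boundedly many scales. This is an instance of quantitative differentiation [7]. At such scales every cut almost passes through the solution, so it can be imposed as an approximate equation. Cuts are also used as equations in [6], and our determinant estimate is the elliptical potential argument from linear bandits [1, 19]. To handle non-isolated solutions, we arrange that every failure of the fast step is a failure of conical structure at one single point, the eventual limit of the run.

Section 2 gives the model and the estimate on scales. Sections 3 and 4 prove the lower and upper bounds. Section 4 also treats the classical cutting-set method, and Section 5 contains concluding remarks.

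## 2 Preliminary

We write $\mathbf B$ for the closed Euclidean unit ball, $B[x,r]=x+r\mathbf B$, and $d(x,S)$ for the distance from $x$ to $S$. Logarithms are natural unless a base is shown.

A function $P$ is *$\rho$-weakly convex* on a convex set if $P+\frac\rho2\|\cdot\|^2$ is convex there. At an interior point $z$, its limiting subdifferential $\partial P(z)$ consists of the vectors $\xi$ such that
$$P(x)\ge P(z)+\langle \xi,x-z\rangle-\tfrac\rho2\|x-z\|^2\tag{2.1}$$
throughout the set. We call $\ell(x)=P(z)+\langle\xi,x-z\rangle$ a *cut at $z$*.

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $\mathcal U_i,\mathcal V_j$ be nonempty compact sets. Put
$$F_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad G(x)=\max_{1\le j\le q}\max_{v_j\in\mathcal V_j}g_j(x,v_j),$$
where the functions are upper semicontinuous in the uncertain parameters. The robust multiobjective problem is
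$$\min\{F(x)=(F_1(x),\dots,F_m(x)):x\in K\},\qquad K=\{x\in\Omega:G(x)\le0\}.\tag{RMP}$$

**Definition 2.1** ([12]) A point $x^*\in K$ is a *local robust weak sharp efficient solution* if, for some $\eta>0$ and all $x\in K$ near $x^*$,
$$\max_i\,(F_i(x)-F_i(x^*))\ge\eta\,d(x,S^*),\qquad S^*=\{x\in K:F(x)=F(x^*)\}.$$

We assume the following in a neighborhood of such a point.

- **(C1)** All functions $f_i(\cdot,u_i)$ and $g_j(\cdot,v_j)$ are $L_0$-Lipschitz and $\rho_0$-weakly convex.
- **(C2)** $d(x,K)\le\mu\big(\max\{0,G(x)\}+d(x,\Omega)\big)$ for some $\mu>0$.

Condition (C1) places no smoothness or nondegeneracy requirement on the dependence on the scenario.

A solution is selected by a reference point $y\in F(x^*)+\mathbb R(1,\dots,1)$, whose position on this line is not known. For a scenario $w=(u,v)$, define
$$h(x,w)=\max_i\,(f_i(x,u_i)-y_i)+\tau\max\{0,\max_jg_j(x,v_j)\}+\tau\,d(x,\Omega),$$
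and put $P(x)=\max_wh(x,w)$.

**Proposition 2.2** *Assume (C1) and (C2), and let $\tau\ge\mu(L_0+\eta)$. Then $P=P(x^*)$ on $S^*$, and $P(x)-P(x^*)\ge\eta\,d(x,S^*)$ for all $x$ near $x^*$.*

*Proof* The first claim is clear. For the second, let $x'$ be a nearest point of $K$ to $x$. By (C1) and (C2),
$$P(x)\ge P(x')-L_0\|x-x'\|+(L_0+\eta)\|x-x'\|\ge P(x^*)+\eta\,d(x',S^*)+\eta\|x-x'\|.$$
The triangle inequality completes the proof. □

The functions $h(\cdot,w)$ and $P$ have a common Lipschitz constant $L$ and a common weak convexity constant $\rho_1$. By (2.1), if $w$ is a worst scenario at $z$, then every subgradient of $h(\cdot,w)$ at $z$ belongs to $\partial P(z)$. Thus one round of worst-case evaluations gives a cut of $P$.

Let $\kappa\ge L/\eta$, and let a starting point $x_0$ satisfy $\|x_0-x^*\|\le R_0$. If $R_0$ is small enough, in particular if $\rho_1R_0\le\eta/32$, then $P(x_0+R_0\,\cdot)/(LR_0)$ belongs to the following class. For convex data whose hypotheses hold globally, any $R_0$ will do.

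**Definition 2.3** Fix $n\ge1$ and $\kappa>1$, and put $\rho=1/(32\kappa)$. The class $\mathcal W$ consists of the 1-Lipschitz, $\rho$-weakly convex functions $P$ on $12\mathbf B$ whose set $S$ of minimizers meets $\mathbf B$ and whose minimum $P^*$ satisfies
$$P(x)-P^*\ge d(x,S)/\kappa\qquad(x\in3\mathbf B).\tag{2.2}$$
The subclass $\mathcal W_0$ consists of those for which $S$ is a single point.

For $\bar x\in S\cap3\mathbf B$ and $0<r\le4$, define
$$E_{\bar x}(r)=\sup\{|P^*-\ell(\bar x)|:\ \ell\text{ is a cut at a point of }B[\bar x,r]\}.$$
For $\gamma\in(0,1]$ and $H>0$, let $\mathcal W_{\gamma,H}$ be the subclass on which $E_{\bar x}(r)\le Hr^{1+\gamma}$ for all such $\bar x$ and $r$. This is semismoothness [14] of order $\gamma$ at the solutions.

An *oracle call* at $z$ returns a cut at $z$, and the oracle may choose which one. A *method* chooses each query as a Borel function of the earlier answers and of an independent random seed. Let $T(\varepsilon)$ be the number of calls up to and including the first one at a point within distance $\varepsilon$ of $S$. The *complexity* of a class is the infimum, over methods, of the worst-case value of $\mathbb E\,T(\varepsilon)$. We keep the notation $\Lambda=\log(1/\varepsilon)$.

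The next two lemmas are the source of superlinear convergence. Fix $P\in\mathcal W$ and $\bar x\in S\cap3\mathbf B$. For a unit vector $\theta$ and $0<r\le8$, put
$$\psi_r(\theta)=\frac{P(\bar x+r\theta)-P^*}{r}+\frac{\rho r}{2}.$$
This quantity lies in $[0,2]$ and is 1-Lipschitz in $\theta$. It is nondecreasing in $r$, because it is a difference quotient of a convex function.

**Lemma 2.4** *If $\ell$ is a cut at $\bar x+s\theta$ and $0<s\le r\le4$, then*
$$-\tfrac\rho2r^2\le P^*-\ell(\bar x)\le2r\big(\psi_{2r}(\theta)-\psi_r(\theta)\big).$$

*Proof* The function $\varphi(s)=s\psi_s(\theta)$ is convex, with $\varphi(0)=0$. If $\xi$ is the slope of $\ell$, then $a=\langle\xi,\theta\rangle+\rho s$ is a subgradient of $\varphi$ at $s$, and
$$P^*-\ell(\bar x)=sa-\varphi(s)-\tfrac\rho2s^2 .$$
The lower bound follows from $sa-\varphi(s)\ge0$.

Let $b=(\varphi(2r)-\varphi(r))/r$. Convexity gives $a\le b$ and $\varphi(s)\ge\varphi(r)+b(s-r)$. Hence $sa-\varphi(s)\le br-\varphi(r)=\varphi(2r)-2\varphi(r)$, which is the upper bound. □

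For $0<\omega\le1$, call a radius $r\in(0,4]$ *$\omega$-irregular* if $E_{\bar x}(r)>\omega r$ or $\rho r>\omega$.

**Lemma 2.5** *A sequence of $\omega$-irregular radii in which each term is at most half the preceding one has at most $(17/\omega)^{n+1}$ terms.*

*Proof* At most $1/\omega$ terms satisfy $\rho r>\omega$. For every other term, Lemma 2.4 gives a direction $\theta$ with $\psi_{2r}(\theta)-\psi_r(\theta)>\omega/2$.

Take an $(\omega/8)$-net of the unit sphere with at most $(17/\omega)^n$ points. At a net point nearest to $\theta$, the same difference exceeds $\omega/4$. The intervals $(r,2r)$ are disjoint, and $\psi$ is monotone with values in $[0,2]$. So each net point is used at most $8/\omega$ times. The total is at most $1/\omega+(8/\omega)(17/\omega)^n$. □

The bound depends on neither $P$ nor $\bar x$. It also shows that $E_{\bar x}(r)=o(r)$.

## 3 Necessary numbers of oracle calls for robust weak sharp efficient solutions

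Our hard instances have one objective, no constraints, and finitely many affine scenarios unknown to the method. For them, a cut is the worst scenario itself.

Put $\lambda=\kappa^{-1/2}$. Fix an ordered finite symmetric set $\Gamma\subset\mathbf B$ such that the norm $N(x)=\max_{\xi\in\Gamma}\langle\xi,x\rangle$ satisfies $N(x)\ge\lambda\|x\|$. We first show that the apex of one polyhedral cone stays hidden for $n+1$ calls.

**Lemma 3.1** *Let $0<s\le1$ and $a>0$. Let $(c,t)$ be uniform on a translate of $a(\mathbf B\times[-1,1])$. A deterministic Borel strategy chooses $x_1,\dots,x_{n+1}$ in turn. After choosing $x_j$, it learns $t+sN(x_j-c)$ and the first $\xi_j\in\Gamma$ attaining $N(x_j-c)$. Then, for all $\beta>0$,*
$$\mathbb P\{\min_jN(x_j-c)<\beta a\}\le C_1\beta ,$$
*where $C_1$ depends only on $n$, $\kappa$ and $\Gamma$.*

*Proof* Fix $j$ and a list $(\xi_1,\dots,\xi_{j-1})$. On the event that this list is reported, $x_j$ is determined by the numbers $t-s\langle\xi_i,c\rangle$, $i<j$.

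These are at most $n$ linear forms on $\mathbb R^{n+1}$, so they all vanish at some unit vector $(p,p')$. We can take $\|p\|\ge1/\sqrt2$. Indeed, $p'=s\langle\xi_1,p\rangle$ if $j>1$, and we may choose $p'=0$ if $j=1$.

Along a line parallel to $(p,p')$, the point $x_j$ is constant on our event. The part of the event on which $N(x_j-c)<\beta a$ therefore meets the line in a set of length at most $2\sqrt2\,\beta a/\lambda$. By Fubini's theorem, this part has probability $O(\beta)$. Now sum over $j$ and over the finitely many lists. □

**Theorem 3.2** *Fix $n\ge1$ and $\kappa>1$. As $\varepsilon\to0$, the following hold, even for convex piecewise affine instances.*

*(i) The complexity of $\mathcal W_0$ is at least $(n+1-o(1))\Lambda/\log\Lambda$.*

*(ii) For fixed $\gamma$ and $H$, the complexity of $\mathcal W_0\cap\mathcal W_{\gamma,H}$ is at least $\dfrac{n+1-o(1)}{\log(1+\gamma)}\log\Lambda$.*

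*Proof* **The instance.** Fix $\beta\in(0,1)$ and an integer $M$. Take slopes $1=s_1>\dots>s_M\ge\lambda$, with gaps $\nu_k=s_k-s_{k+1}$ to be chosen below. Define
$$a_1=\tfrac12,\qquad d_k=\beta a_k,\qquad a_{k+1}=\nu_kd_k/20\quad(k<M),\qquad a_{M+1}=0 .$$
Start from $(c_0,t_0)=0$. Given the earlier pairs, let $(c_k,t_k)$ be uniform on $(c_{k-1},t_{k-1})+a_k(\mathbf B\times[-1,1])$. Put
$$P_k(x)=t_k+s_kN(x-c_k)-5a_{k+1},\qquad P=\max_{k\le M}P_k .$$
The oracle returns the first active affine piece of the first active $P_k$.

Let $\bar x=c_M\in\mathbf B$, and write $r=N(x-\bar x)$. Both $\|c_k-\bar x\|$ and $|t_k-t_M|$ are at most $2a_{k+1}$, so
$$s_kr-9a_{k+1}\le P_k(x)-t_M\le s_kr-a_{k+1}.\tag{3.1}$$
Hence $P(\bar x)=t_M$ and $P(x)-t_M\ge s_Mr\ge\|x-\bar x\|/\kappa$. Thus $P\in\mathcal W_0$, with $P^*=t_M$.

If $N(x-c_k)\ge d_k$, then $r\ge d_k/2$. For $k<M$ this gives $\nu_kr\ge10a_{k+1}$, and (3.1) yields
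$$P_k(x)>P_l(x)\qquad\text{for all }l>k.\tag{3.2}$$

**The phases.** Fix the seed of a method. Divide its queries into consecutive, possibly empty, phases. Phase $k$ ends just before its next query would satisfy $N(x-c_k)<d_k$.

By (3.2), the answers in phase $k$ depend only on $P_1,\dots,P_k$. By induction, the history before phase $k$ is determined by the first $k-1$ pairs $(c_l,t_l)$. Conditionally on those pairs, phase $k$ can be simulated by a strategy as in Lemma 3.1. So, if it is reached, it contains at least $n+1$ queries with conditional probability at least $1-C_1\beta$.

All queries in the $M$ phases are at distance at least $d_M/2$ from $\bar x$. Averaging over the instance and the seed, we obtain
$$\mathbb E\,T(\varepsilon)\ge(n+1)(1-C_1\beta)M\qquad\text{whenever }\varepsilon<d_M/2.\tag{3.3}$$
Some fixed instance is at least as hard as this average.

**Part (i).** Take $\nu_k=(1-\lambda)/M$. Then $\log(1/d_M)=M\log M+O(M)$. So (3.3) applies with $M=(1-o(1))\Lambda/\log\Lambda$. Since $\beta$ is arbitrary, (i) follows.

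**Part (ii).** Take $\nu_k=\alpha d_k^\gamma$, where $0<\alpha\le H/800$. Since $d_{k+1}\le d_k/20$, we can choose $\alpha$ so small that $\sum_k\nu_k\le1-\lambda$ for every $M$.

We check that $P\in\mathcal W_{\gamma,H}$. Suppose that an affine piece $\ell$ of $P_k$, $k<M$, is active at $x$. Comparing $P_k$ with $P_{k+1}$ in (3.1) gives
$$\nu_kr\ge a_{k+1}-9a_{k+2}\ge a_{k+1}/2,$$
so $r\ge d_k/40$. Therefore
$$0\le P^*-\ell(\bar x)\le9a_{k+1}\le\tfrac\alpha2d_k^{1+\gamma}\le H\|x-\bar x\|^{1+\gamma}.$$
The pieces of $P_M$ have $\ell(\bar x)=P^*$, and every cut is a convex combination of active pieces. This proves the membership.

Finally, $d_{k+1}=\alpha\beta d_k^{1+\gamma}/20$ gives $\log(1/d_M)=O((1+\gamma)^M)$. So (3.3) applies with $M=\log\Lambda/\log(1+\gamma)-O(1)$. Again $\beta$ is arbitrary. □

## 4 Sufficient numbers of oracle calls for robust weak sharp efficient solutions

Let $P\in\mathcal W$. Call a pair $(x,R)$ with $R>0$ *admissible* if $\|x\|+\frac{16}7R\le\frac{16}7$. Then $R\le1$ and $B[x,2R]\subset3\mathbf B$. Admissibility is preserved when we move $x$ by at most $2R$ and divide $R$ by at least 8. An admissible pair is *valid* if $d(x,S)\le R$. For example, $(0,1)$ is valid.

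We use two subroutines. The first is standard, and it serves both as a fallback and as a test.

Let $T_0=\lceil256\kappa^2\rceil$. Run the projected subgradient method on $B[x,R]$ from $x$, with $T_0$ calls and step size $R/\sqrt{T_0}$. Let $\mathrm{Sub}(x,R)$ be a queried point with the least value. We say that $(x,R)$ *passes the test* if
$$P(x)-P(\mathrm{Sub}(x,R))\le R/(4\kappa).$$

**Lemma 4.1** *Let $(x,R)$ be admissible.*

*(i) If it is valid, then so is $(\mathrm{Sub}(x,R),R/8)$.*

*(ii) If $P(x)-P^*\le R/(4\kappa)$, then it passes the test.*

*(iii) If it passes the test, then it is valid.*

*Proof* For $p\in B[x,R]$, the iterates satisfy the usual estimate $\sum_k\langle\xi_k,z_k-p\rangle\le R\sqrt{T_0}$. With (2.1), this gives
$$P(\mathrm{Sub}(x,R))\le P(p)+R/\sqrt{T_0}+2\rho R^2\le P(p)+R/(8\kappa).\tag{4.1}$$
Taking $p\in S$ and using (2.2) proves (i). Part (ii) is immediate.

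For (iii), suppose that $\Delta=d(x,S)>R$, and note that $\Delta\le4$. Let $p$ be the point at distance $R$ from $x$ on the segment to a nearest point of $S$. Weak convexity and (2.2) give
$$P(p)\le P(x)-R/\kappa+\rho R\Delta/2\le P(x)-15R/(16\kappa).$$
By (4.1), the test is not passed. □

The second subroutine is Kelley's method with two-sided cuts. Put
$$\bar\delta=\min\{(128(n+1))^{-2},\,1/(32\kappa)\}.$$
For $0<\delta\le\bar\delta$, we compute $\mathrm{Slab}(x,R,\delta)$ as follows. First evaluate $P(x)$. Then, for $k=0,1,\dots$, solve
$$\min\ t\quad\text{subject to}\quad\|z-x\|\le2R,\quad|t-P(x)|\le2R,\quad|\ell_j(z)-t|\le\delta^2R\ \ (j<k).\tag{4.2}$$
If (4.2) is infeasible, return $x$. Otherwise take a solution $(z_k,t_k)$ and obtain a cut $\ell_k$ at $z_k$. If $P(z_k)-t_k\le\delta R$, return $z_k$.

**Lemma 4.2** *Let $(x,R)$ be admissible.*

*(i) $\mathrm{Slab}(x,R,\delta)$ makes at most $4n+5$ calls and returns a point $z\in B[x,2R]$.*

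*(ii) If some $\bar x\in S\cap B[x,2R]$ has $E_{\bar x}(4R)\le\delta^2R$, then $P(z)-P^*\le\delta R$.*

*Proof* (i) Put $Q=4(n+1)$, and suppose that $(z_Q,t_Q)$ is produced. For $k<Q$, let $\xi_k$ be the slope of $\ell_k$, and put
$$a_k=(\xi_k,-1),\qquad b_k=(z_k-z_Q,\ t_k-t_Q)/R .$$
Then $\|a_k\|^2\le2$ and $\|b_k\|^2\le32$. The constraints in (4.2) and the stopping rule give
$$|\langle a_j,b_k\rangle|\le2\delta^2\quad(j<k),\qquad\langle a_k,b_k\rangle\ge\delta-\delta^2\ge\delta/2 .$$

Let $A_k=\delta^4I+\sum_{j<k}a_ja_j^{\mathsf T}$. Then $b_k^{\mathsf T}A_kb_k\le\delta^4(32+4Q)$. By the Cauchy–Schwarz inequality,
$$\frac{\det A_{k+1}}{\det A_k}=1+a_k^{\mathsf T}A_k^{-1}a_k\ge\frac1{4\delta^2(32+4Q)}\ge\frac{1}{128(n+1)\delta^2}\ge\delta^{-3/2}.$$
Since $\det A_0=\delta^{4(n+1)}$, we get $\det A_Q\ge\delta^{-2(n+1)}$. But $\operatorname{tr}A_Q\le9(n+1)$, so $\det A_Q\le9^{n+1}$. This contradicts $\delta\le\bar\delta$.

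(ii) All queries lie in $B[\bar x,4R]$, so $(\bar x,P^*)$ is feasible for every problem (4.2). Hence the routine ends through its stopping rule, with $t_k\le P^*$. □

The method chains fast steps and tests the result only occasionally.

**Algorithm 4.3** Put $J=\lceil\kappa^2\rceil$ and start from the state $(0,1)$. Block number $b=1,2,\dots$ transforms the current state $(x_0,r_0)$ as follows.

1. If $b\in\{1,2,4,8,\dots\}$, reset $\sigma=1/3$.
2. For $i=0,\dots,J-1$, perform the *stage*
$$\delta_i=\min\{\bar\delta,\ r_i^\sigma,\ (1+\log(1/r_i))^{-1/(4n+4)}\},$$
$$x_{i+1}=\mathrm{Slab}(x_i,r_i,\delta_i),\qquad r_{i+1}=4\kappa\delta_ir_i .$$
3. If $(x_J,r_J)$ passes the test, make it the new state. The block *succeeds*.
4. Otherwise the block *fails*. Find the least $i$ for which $(x_{i+1},r_{i+1})$ does not pass the test, and call $(x_i,r_i,\delta_i)$ the *failing stage*. Make $(\mathrm{Sub}(x_i,r_i),r_i/8)$ the new state, and halve $\sigma$.

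By Lemma 4.1, every state is valid, and the point of each new state has been queried. A successful block costs at most $J(4n+261)$ calls. A failing block costs a number of calls bounded in terms of $n$ and $\kappa$.

**Lemma 4.4** *The states converge to a point $\bar x\in S\cap3\mathbf B$. Every failing stage $(x,r,\delta)$ satisfies $E_{\bar x}(4r)>\delta^2r$.*

*Proof* List the states in order, together with the intermediate pairs that lead from each state to the next. Omit the pairs discarded in Step 4. Along this list, a pair $(x,r)$ is followed by a point within $2r$ of $x$ and a radius at most $r/8$. So the points converge to some $\bar x$, and $\|\bar x-x\|\le\frac{16}7r$ for each listed pair. Validity of the states gives $\bar x\in S$.

After a failing stage, the next listed point is within $r$ of $x$ and has radius $r/8$. Therefore
$$\|\bar x-x\|\le r+\tfrac27r<2r .$$
If $E_{\bar x}(4r)\le\delta^2r$, then Lemma 4.2(ii) shows that the output of the stage has value at most $P^*+\delta r$. Its radius is $4\kappa\delta r$, so it passes the test by Lemma 4.1(ii). This is a contradiction. □

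The algorithm does not know $\bar x$, which depends on all later steps. This causes no difficulty, because Lemma 2.5 holds with the same constant at every solution.

**Theorem 4.5** *Fix $n\ge1$ and $\kappa>1$. There is an absolute constant $C$ such that Algorithm 4.3 has the following properties as $\varepsilon\to0$.*

*(i) Uniformly over $P\in\mathcal W$, we have $T(\varepsilon)\le(Cn^2+o(1))\Lambda/\log\Lambda$.*

*(ii) If the limit $\bar x$ satisfies $E_{\bar x}(r)\le Hr^{1+\gamma}$ for $0<r\le4$, where $\gamma\in(0,1]$, then $T(\varepsilon)\le(Cn/\gamma+o(1))\log\Lambda$. The error term depends only on $n,\kappa,\gamma,H$. In particular, this bound holds uniformly over $\mathcal W_{\gamma,H}$.*

*Proof* Implied constants may depend on the fixed parameters. We count the blocks whose new state has radius greater than $\varepsilon$. One further block, of cost $O(1)$, then finishes the task. There are at most $\Lambda$ such blocks. Call the interval between two consecutive resets of $\sigma$ an *epoch*.

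(i) Put $\delta_*=\min\{\bar\delta,(1+\Lambda)^{-1/(4n+4)}\}$. We first bound the number of failures.

If a failing stage has $\delta\ge\delta_*$, then its radius $r$ makes $4r$ a $(\delta_*^2/4)$-irregular radius at $\bar x$, by Lemma 4.4. Radii of successive failing stages decrease by a factor of at least 8. By Lemma 2.5, there are at most
$$(68/\delta_*^2)^{n+1}=O(\sqrt\Lambda)$$
such failures.

If a failing stage has $\delta<\delta_*$, then $\delta=r^\sigma$, and so $\sigma>(\log2)/\Lambda$. Each failure halves $\sigma$, so this happens $O(\log\Lambda)$ times per epoch. There are $O(\log\Lambda)$ epochs. Altogether, failing blocks cost $O(\sqrt\Lambda)$ calls.

Now consider the stages of successful blocks. At most $\sqrt\Lambda+1$ of them have $r>e^{-\sqrt\Lambda}$. Each of the others increases $\log(1/r)$ by at least
$$\frac{\log\Lambda}{8(n+1)}-\log(4\kappa).$$
Their number is thus at most $(8(n+1)+o(1))\Lambda/\log\Lambda$. Successful blocks cost at most $4n+261$ calls per stage, which proves (i).

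(ii) Choose $r_*\in(0,1)$ so small that, for $r\le r_*$,
$$16Hr^\gamma\le r^{2\gamma/3},\qquad4\kappa r^{\gamma/12}\le1,\qquad r^{\gamma/3}\le\min\{\bar\delta,(1+\log(1/r))^{-1/(4n+4)}\}.$$
By Lemma 4.4, a failing stage with $r\le r_*$ has $\delta<r^{\gamma/3}$. Hence $\delta=r^\sigma$ and $\sigma>\gamma/3$.

After $O(1)$ blocks, all radii are at most $r_*$ and a reset has occurred. From then on $\sigma\ge\gamma/6$, and each epoch contains $O(1)$ failures. Each stage then replaces $r$ by at most
$$4\kappa r^{1+\gamma/6}\le r^{1+\gamma/12}.$$
So successful blocks contain at most $13\gamma^{-1}\log\Lambda+O(1)$ stages.

The total number $B$ of blocks satisfies $B\le O(\log\Lambda)+O(\log B)$. Thus there are only $O(\log\log\Lambda)$ failures, and (ii) follows. □

**Corollary 4.6** *On $\mathcal W$, Algorithm 4.3 comes within distance $k^{-ck/n^2}$ of $S$ in $k$ calls, for all $k\ge k_0(n,\kappa)$, where $c>0$ is absolute. If $P$ is also semialgebraic, it comes within distance $\exp(-e^{c'k})$ for all large $k$, where $c'>0$ depends on the instance and the run.*

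*Proof* The first claim restates Theorem 4.5(i). For the second, $E_{\bar x}(r)/r$ is bounded and semialgebraic, and it tends to zero by Lemma 2.5. Hence it is $O(r^\gamma)$ for some $\gamma>0$, as in [4]. Apply Theorem 4.5(ii). □

For isolated solutions, random queries give the exact constant.

**Theorem 4.7** *For fixed $n\ge1$ and $\kappa>1$, the complexity of $\mathcal W_0$ is $(n+1+o(1))\Lambda/\log\Lambda$.*

*Proof* The lower bound is Theorem 3.2(i). For the upper bound, let $S=\{\bar x\}$. First use Lemma 4.1(i) a bounded number of times to reach a valid state with radius at most $1/(100\kappa)$. Then run the blocks of Algorithm 4.3 with
$$\delta=(\log\Lambda)^2/\Lambda,\qquad J=\lceil\sqrt{\log\Lambda}\,\rceil$$
held fixed, and with Slab replaced by the following routine.

**The random stage at $(x,R)$.** For $j=0,\dots,n$, choose a unit vector $(p,p')\in\mathbb R^{n+1}$ with $p'\le0$ that is orthogonal to the earlier vectors $a_i=(\xi_i,-1)$. For $j=0$, take $p'=0$. As in Lemma 3.1, $\|p\|\ge1/\sqrt2$. Put $\theta=p/\|p\|$, and query a uniform random point
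$$z_j\in B[x+12\kappa R\theta,\,R].$$
This point lies in $3\mathbf B$. Let $\ell_j$ be the cut obtained and $\xi_j$ its slope.

After these $n+1$ calls, solve the equations $\ell_j(z)=t$ for $(z,t)$, and return the projection $\hat z$ of $z$ onto $B[x,2R]$. If the system is singular, return $x$.

**Analysis of a valid stage.** Suppose that $\|x-\bar x\|\le R$, and put $r=14\kappa R$. Then $(12\kappa-2)R\le\|z_j-\bar x\|\le r$. By (2.1) and (2.2),
$$\langle\xi_j,z_j-\bar x\rangle\ge\|z_j-\bar x\|/(2\kappa)\ge5R .$$
The vector $z_j-\bar x$ differs from $12\kappa R\theta$ by at most $2R$. Hence $\langle\xi_j,\theta\rangle\ge1/(4\kappa)$, and so $\langle a_j,(p,p')\rangle\ge1/(6\kappa)$.

Thus each $a_j$ is at distance at least $1/(6\kappa)$ from the span of its predecessors. The matrix with rows $a_j$ has an inverse bounded in terms of $n$ and $\kappa$, and therefore
$$\|\hat z-\bar x\|\le C_2\sum_j|P^*-\ell_j(\bar x)| .$$
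Here and below, the constants $C_i$ depend only on $n$ and $\kappa$.

Let $\Psi(r)$ be the average of $\psi_r$ over the unit sphere. The conditional law of $z_j$ is at most $(14\kappa)^n$ times the uniform law on $B[\bar x,r]$. Lemma 2.4 therefore gives
$$\mathbb E\|\hat z-\bar x\|\le C_3R\big(\Psi(2r)-\Psi(r)+R\big).$$
Call the stage *bad* if $\|\hat z-\bar x\|>\delta R$. By Markov's inequality, its conditional probability of being bad is at most
$$C_3\delta^{-1}\big(\Psi(2r)-\Psi(r)+R\big).\tag{4.3}$$
If the stage is not bad, its output is valid and passes the test.

**The total cost.** In each block, consider the stages up to and including the first bad one, or all stages if none is bad. Whether a stage is considered is determined before it starts, and every considered stage starts from a valid pair. Over the whole run, the radii of these stages decrease by a factor of at least 8 each time.

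Since $\Psi$ is nondecreasing with values in $[0,2]$, the bounds (4.3) sum to $O(1/\delta)$ along every run. Each failing block contains a bad considered stage. So the expected cost of the failing blocks is $O(J/\delta)=o(\Lambda/\log\Lambda)$.

There are at most $1+\Lambda/(J\log(1/(4\kappa\delta)))$ successful blocks, each costing $(n+1)J+T_0$ calls. Their total cost is at most $(n+1+o(1))\Lambda/\log\Lambda$. □

We finally return to the classical cutting-set method. After normalization, it keeps every worst scenario $w_j$ found at an iterate $x_j$. It then takes $x_k$ to be a global solution, within $\mathbf B$, of the problem restricted to those scenarios. A robust solution is feasible for that problem, so
$$h(x_k,w_j)\le P^*\qquad(j<k).\tag{4.4}$$
This holds whether the scenario constraints are imposed directly or penalized. The method needs no knowledge of $\kappa$.

**Theorem 4.8** *Let $P=\max_wh(\cdot,w)\in\mathcal W_0$, where all $h(\cdot,w)$ are 1-Lipschitz and $\rho$-weakly convex on $12\mathbf B$. Let $x_k\in\mathbf B$ satisfy $h(x_k,w_k)=P(x_k)$ and (4.4). Then, for all sufficiently small $\varepsilon$, at most $C(n,\kappa)\Lambda/\log\Lambda$ iterates are farther than $\varepsilon$ from the solution.*

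*Proof* Let $S=\{\bar x\}$. For the iterates different from $\bar x$, write $x_k=\bar x+r_k\theta_k$ with $\|\theta_k\|=1$ and $0<r_k\le2$.

By (4.4) and (2.2), $\|x_k-x_j\|\ge r_j/\kappa$ for $j<k$. Thus each annulus $r/2<\|x-\bar x\|\le r$, with $r\in\{2,1,\frac12,\dots\}$, contains at most $(5\kappa)^n$ iterates. Put $\omega=\Lambda^{-1/(2n+2)}$. By Lemma 2.5, the annuli with $\omega$-irregular outer radius contain $O(\sqrt\Lambda)$ iterates in total.

Partition the unit sphere into finitely many cells of diameter at most $1/(4\kappa)$. Let $x_j$ lie in one of the other annuli, and let $k>j$ have $\theta_k$ in the same cell as $\theta_j$. Take a subgradient $\xi_j$ of $h(\cdot,w_j)$ at $x_j$, with cut $\ell_j$.

By (2.1) and (2.2), $\langle\xi_j,\theta_j\rangle\ge3/(4\kappa)$, so $\langle\xi_j,\theta_k\rangle\ge1/(2\kappa)$. Applying (2.1) to $h(\cdot,w_j)$ and using (4.4), we obtain
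$$\frac{r_k}{2\kappa}\le P^*-\ell_j(\bar x)+\rho r_j^2+\rho r_k^2\le3\omega r_j+\frac{r_k}{16\kappa}.$$
Hence $r_k\le9\kappa\omega r_j$. Each cell therefore contains at most $1+\log(2/\varepsilon)/\log(1/(9\kappa\omega))$ such indices $j$ with $r_j>\varepsilon$. This number is $O(\Lambda/\log\Lambda)$. □

So at an isolated solution the classical method has the optimal order in $\varepsilon$, although our constant for it is exponential in $n$. The next example shows that isolation cannot be dropped from Theorem 4.8.

**Example 4.9** Let $n\ge2$ and $h(x,w)=\langle w,x\rangle-\|w\|/2$ for $w\in\mathbf B$. Then $P(x)=d(x,\frac12\mathbf B)$ belongs to $\mathcal W$. Start from the nominal scenario $w=0$. After $k$ unit scenarios have been added, the master solutions form the set
$$\{x\in\mathbf B:\langle w_j,x\rangle\le\tfrac12\ \text{ for all }j\}.$$
Some unit vector is at distance at least $c_nk^{-1/(n-1)}$ from all the $w_j$. Hence a master solution of largest norm is at distance at least $c_n'k^{-2/(n-1)}$ from $S$. With this choice of solutions, the classical method converges sublinearly.

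## 5 Concluding remarks

Under (C1) and (C2), for fixed dimension and condition number and a sufficiently close start, robust weak sharp efficient solutions have oracle complexity of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Three limits of the results should be kept in mind.

1. For the full class $\mathcal W$, the leading constant is only located between $n+1$ and $Cn^2$. We do not know its order in $n$, nor whether randomization is needed in Theorem 4.7.
2. The bounds are asymptotic for fixed $n$ and $\kappa$. The leading term in Theorem 4.5(i) improves on $n\log(1/\varepsilon)$ only when $\log\log(1/\varepsilon)$ is large compared with $n$. The gain in Theorem 4.5(ii) is much greater.
3. We count exact oracle calls and not arithmetic operations. Algorithm 4.3 needs a bound $\kappa$ and a starting radius, and the penalty in Proposition 2.2 must be large enough.
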